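\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\LR}{\mathcal{L}_R}
\newcommand{\LC}{\mathcal{L}_C}

\title{Short Proofs and a Corrected Stability Condition for Distributed Control of MTDC Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-terminal high-voltage direct current (MTDC) grid must regulate its voltages while sharing the load among its terminals. We give a short, self-contained proof of the theorem of Andreasson, Dimarogonas, Sandberg and Johansson on a distributed controller for this task. If the proportional gains are the reciprocals of the cost coefficients and the nonzero closed-loop eigenvalues are stable, then in the limit the injected currents are optimal, the weighted voltage error is zero, and the voltage differences obey a spectral bound. Their accompanying stability criterion, for equal proportional gains and identical electrical and communication Laplacians, is shown to be false as stated. In the same setting we prove a corrected criterion, without determinants or the Routh--Hurwitz test.
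\end{abstract}

\section{Introduction}

High-voltage direct current (HVDC) lines carry bulk power economically over long distances, and joining several of them gives a multi-terminal (MTDC) grid. The line currents of such a grid are driven by voltage differences, so the buses cannot all remain at their nominal voltages when the load changes. One therefore regulates an average voltage, and divides the extra current among the buses at minimal cost.

Proportional droop control does not in general achieve both aims. The distributed controller of \cite{ifac} does, but it entrusts the voltage to a single bus. Andreasson, Dimarogonas, Sandberg and Johansson \cite{source} removed this dependence with a second consensus filter; the design reappears as Controller~III in \cite{journal}. Other consensus controllers have been analyzed for DC microgrids, e.g., in \cite{tucci}. Theorem~1 of \cite{source} states that the controller meets its objectives whenever the nonzero closed-loop eigenvalues are stable. Theorem~2 of \cite{source} proposes a test for this hypothesis, for equal proportional gains and identical electrical and communication Laplacians.

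We prove the first theorem at full strength. The equilibrium equations are read as in \cite{source}, but completing a square replaces the KKT conditions and the computation of the multiplier. Convergence follows from one conserved quantity. The voltage bound, which \cite{source} imports from an eigenvector expansion in \cite{ifac}, follows in a slightly sharper form by superposing unit currents. These arguments also avoid two invalid steps in the earlier proofs (Remark~\ref{rem:gaps}).

The second theorem cannot be proved as stated, since it fails on a four-terminal grid. We prove it with one explicit factor inserted, and recover the original statement whenever this factor is at most one or the voltage gains are all equal. A substitution replaces the block determinant calculation of \cite{source}, and taking two real parts replaces the Routh--Hurwitz analysis.

Sections~\ref{sec:notation} and~\ref{sec:model} fix the notation, the model and the objectives. Section~\ref{sec:control} contains both proofs, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:discussion} concludes.

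\section{Notation}
\label{sec:notation}

All graphs are undirected and connected, with $n\ge2$ vertices and positive edge weights. Their Laplacians are thus symmetric and positive semidefinite, with kernel spanned by the all-ones vector $1_n$. We write $I_n$ for the identity matrix, $e_i$ for its columns, and $d_{ij}=e_i-e_j$. The superscripts $H$ and $+$ denote the conjugate transpose and the pseudoinverse. The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\mathbb{C}^-=\{s:\re s<0\}$. A scalar added to a matrix stands for that multiple of $I_n$.

\section{Model and problem setup}
\label{sec:model}

The model is that of \cite{source}. Bus $i$ has voltage $V_i$ and capacitance $C_i>0$, and receives a constant current $I_i^{\mathrm{inj}}$ and a controlled current $u_i$. The line conductances $1/R_{ij}$ define a Laplacian $\LR$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Kirchhoff's current law reads
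\begin{equation}
M\dot V=-\LR V+I^{\mathrm{inj}}+u, \label{eq:plant}
\end{equation}
where $M=\diag(C_1,\dots,C_n)$ is the matrix called $C^{-1}$ in \cite{source}. Fix nominal voltages $V^{\mathrm{nom}}$ and positive definite diagonal matrices $K^V$ and $F$.

\begin{objective}
The weighted error $\sum_iK_i^V(V_i-V_i^{\mathrm{nom}})$ tends to zero, and the limiting voltage differences are bounded.
\end{objective}

\begin{objective}
The current $u$ tends to $u^*$, the $u$-component of a solution of
\begin{equation}
\min_{u,V}\ \tfrac12u^TFu\quad\text{s.t.}\quad \LR V=I^{\mathrm{inj}}+u. \label{eq:opt}
\end{equation}
\end{objective}

\section{Distributed MTDC control}
\label{sec:control}

Let $\LC$ be the Laplacian of the communication graph, let $\gamma,\delta>0$, and let $K^P$ be diagonal and positive definite. The controller of \cite{source} is
\begin{align}
u&=K^Pw,\qquad w=\bar V+\hat V-V, \label{eq:u}\\
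\dot{\hat V}&=-\gamma\LC w, \label{eq:hat}\\
\dot{\bar V}&=-K^V(V-V^{\mathrm{nom}})-\delta\LC\bar V. \label{eq:bar}
\end{align}
With $x=(\bar V,\hat V,V)$, write the closed loop as $\dot x=Ax+b$, where $b=(K^VV^{\mathrm{nom}},0,M^{-1}I^{\mathrm{inj}})$. The next result is \cite[Theorem~1]{source}, with its misprinted indices corrected and its voltage bound slightly sharpened.

\begin{theorem}
\label{th:main}
Let $K^P=F^{-1}$. Then $0$ is an algebraically simple eigenvalue of $A$. If all other eigenvalues lie in $\mathbb{C}^-$, then every solution converges exponentially, and its limit satisfies:
\begin{enumerate}
\item $\sum_iK_i^V(V_i-V_i^{\mathrm{nom}})=0$;
\item $u=u^*$;
\item for all $i,j$,
\[
|V_i-V_j|\le D\sum_{l=2}^n\frac1{\lambda_l}\le2I^{\max}\sum_{l=2}^n\frac1{\lambda_l},
\]
where $I^{\mathrm{tot}}=I^{\mathrm{inj}}+u^*$, $D=\max_{p,q}|I_p^{\mathrm{tot}}-I_q^{\mathrm{tot}}|$ and $I^{\max}=\max_p|I_p^{\mathrm{tot}}|$.
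\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Equilibria.} At any equilibrium, summing the rows of \eqref{eq:bar} gives~1). By \eqref{eq:plant}, the pair $(u,V)$ is feasible in \eqref{eq:opt}, and by \eqref{eq:hat}, the vector $Fu=w$ is a multiple of $1_n$. Any feasible current $u+h$ has $1_n^Th=0$, so its cost is $\frac12u^TFu+\frac12h^TFh$. This gives~2).

\emph{Convergence.} The kernel of $A$ consists of the equilibria for $I^{\mathrm{inj}}=V^{\mathrm{nom}}=0$. For these, 2) gives $u=0$, then \eqref{eq:plant} and 1) give $V=0$, and \eqref{eq:bar} gives $\LC\bar V=0$. So the kernel is spanned by $(1_n,-1_n,0)$. This line is complementary to the hyperplane $\mathcal H=\{x:1_n^T\hat V=0\}$, which by \eqref{eq:hat} contains $b$ and the range of $A$. Hence $0$ is simple, and the other eigenvalues are those of $A$ restricted to $\mathcal H$. Suppose that they lie in $\mathbb{C}^-$. Since $\dot x\in\mathcal H$ and $\ddot x=A\dot x$, the velocity $\dot x$ decays exponentially. Thus $x$ converges exponentially to an equilibrium.

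\emph{Voltage bound.} The potential $\phi=\LR^+d_{pq}$ of a unit current from $p$ to $q\ne p$ is largest at $p$. Indeed, at a maximizer $i\ne p$ we have $\sum_{j\sim i}(\phi_i-\phi_j)/R_{ij}\le0$, so all neighbors of $i$ are maximizers, and the maximum spreads to $p$. Likewise $\phi$ is smallest at $q$. Therefore $|d_{ij}^T\LR^+d_{pq}|\le d_{pq}^T\LR^+d_{pq}$. Using $\LR V=I^{\mathrm{tot}}$ and $\sum_{p<q}d_{pq}d_{pq}^T=nI_n-1_n1_n^T$, we get
\begin{align*}
|V_i-V_j|&=\frac1n\Big|\sum_{p<q}(d_{ij}^T\LR^+d_{pq})(d_{pq}^TI^{\mathrm{tot}})\Big|\\
&\le\frac Dn\sum_{p<q}d_{pq}^T\LR^+d_{pq}=D\tr\LR^+,
\end{align*}
which is~3).
\end{proof}

\begin{remark}
The maximum principle is classical \cite{doyle}, and the last equality is the known formula for the sum of the effective resistances \cite{klein}. Splitting off a zero-sum subspace is standard in consensus problems; see, e.g., \cite{tucci}. For $n=2$ and $i\ne j$, both inequalities in~3) are equalities.
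\end{remark}

\begin{remark}
\label{rem:gaps}
In \cite{source}, convergence is inferred from $b$ not being parallel to the kernel of $A$, whereas one needs $b$ to lie in the range of $A$. The proofs of the voltage bound in the arXiv versions of \cite[Theorem~3]{ifac} and \cite[Lemma~1]{journal} use $|y^TI^{\mathrm{tot}}|\le I^{\max}$ for unit eigenvectors $y$ of $\LR$. This fails for $I^{\mathrm{tot}}=(1,-1)$ and $y=I^{\mathrm{tot}}/\sqrt2$. By Theorem~\ref{th:main}, both conclusions are nevertheless correct.
\end{remark}

It remains to find gains that satisfy the eigenvalue hypothesis. As in \cite{source}, we now take $\LC=\LR=:L$ and $K^P=kI_n$. Put $\sigma=\gamma+\delta$ and
\begin{align*}
\alpha&=1+\frac{\sigma}{2k}\lambda_{\min}(LM+ML),\\
\beta&=\min_iK_i^V+\frac{\gamma\delta}{2k}\lambda_{\min}(L^2M+ML^2).
\end{align*}
Theorem~2 of \cite{source} asserts that the nonzero eigenvalues of $A$ lie in $\mathbb{C}^-$ if
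\begin{equation}
\alpha>0,\qquad\beta>0,\qquad\frac{\gamma\delta\lambda_n^3}{k^2}\le\alpha\beta. \label{eq:old}
\end{equation}
This is refuted in Section~\ref{sec:example}. To correct it, let $C_{\max}$ and $C_{\min}$ be the extreme capacitances, and set
\begin{align*}
\Delta&=(C_{\max}-C_{\min})/4,\\
\rho&=(C_{\max}+\sigma\Delta^2)(1+\gamma\delta\Delta^2).
\end{align*}

\begin{theorem}
\label{th:stab}
Let $\LC=\LR=L$ and $K^P=kI_n$. Apart from the simple eigenvalue $0$, all eigenvalues of $A$ lie in $\mathbb{C}^-$ if
\begin{equation}
\alpha>0,\qquad\beta>0,\qquad\rho\,\frac{\gamma\delta\lambda_n^3}{k^2}\le\alpha\beta. \label{eq:new}
\end{equation}
If $K^V=\kappa I_n$ for some $\kappa>0$, the same conclusion holds without \eqref{eq:new}.
\end{theorem}

\begin{remark}
When $\rho\le1$, condition \eqref{eq:old} implies \eqref{eq:new}. This covers the test grid of \cite{source}, whose capacitances are equal and give $\rho\approx1.24\cdot10^{-4}$ in SI units. The design advice of \cite{source} also stands: for any grid and any $k$ and $K^V$, condition \eqref{eq:new} holds for all sufficiently small $\gamma$ and $\delta$.
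\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:stab}]
The eigenvalue $0$ is simple by Theorem~\ref{th:main} with $F=I_n/k$. For $s\ne0$, the equations for an eigenvector $(\bar v,\hat v,v)$, with $w=\bar v+\hat v-v$, are
\begin{gather*}
kw=(sM+L)v,\qquad s\hat v=-\gamma Lw,\\
(s+\delta L)\bar v=-K^Vv.
\end{gather*}
The first two determine $w$, $\hat v$ and $\bar v$ linearly from $v$, and give $s\bar v=(s+\gamma L)w+sv$. The third, multiplied by $s$, then becomes $Q(s)v=0$, where
\begin{equation}
\begin{aligned}
Q(s)={}&\tfrac1k(s+\delta L)(s+\gamma L)(sM+L)\\
&+s(s+\delta L+K^V).
\end{aligned}
\label{eq:Q}
\end{equation}
So $s\ne0$ is an eigenvalue if and only if $Q(s)$ is singular. Suppose that $Q(s)v=0$ with $v\in\mathbb{C}^n$, $\|v\|=1$, $\re s\ge0$ and $r=|s|>0$.

Assume first \eqref{eq:new}, and put $\xi=\|Lv\|$ and $\eta=(v^HLv)^{1/2}$. Then $0=v^HQ(s)v=a_3s^3+a_2s^2+a_1s+a_0$, where
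\begin{align*}
a_3&=v^HMv/k\in(0,C_{\max}/k],\\
a_2&=1+(\eta^2+\sigma v^HLMv)/k,\\
a_1&=v^HK^Vv+\delta\eta^2+(\sigma\xi^2+\gamma\delta v^HL^2Mv)/k,\\
a_0&=\gamma\delta v^HL^3v/k\in[0,\gamma\delta\lambda_n^3/k].
\end{align*}
The imaginary parts are unchanged if $M$ is replaced by $M-(C_{\max}+C_{\min})/2$, which has norm $2\Delta$. Since $\|L^2v\|\le\lambda_n^{3/2}\eta$, we have
\begin{gather*}
\re a_2\ge\alpha+\eta^2/k,\qquad \re a_1\ge\beta+\delta\eta^2+\sigma\xi^2/k,\\
|\im a_2|\le2\sigma\Delta\xi/k,\qquad |\im a_1|\le2\gamma\delta\Delta\lambda_n^{3/2}\eta/k.
\end{gather*}
Divide the cubic by $s$ and by $s^2$, and take real parts. As $s$, $1/s$, $a_1$ and $a_2$ have nonnegative real parts, this gives
\begin{align}
\re a_1&\le a_3r^2+|\im a_2|\,r, \label{eq:low}\\
\re a_2&\le a_0/r^2+|\im a_1|/r. \label{eq:high}
\end{align}
Here $\eta>0$, for otherwise $Lv=0$ and \eqref{eq:high} gives $\alpha\le0$. Insert the bounds above in \eqref{eq:low} and \eqref{eq:high}, and use $2ct-t^2\le c^2$ with $t=\xi$ and $t=\eta$, respectively:
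\begin{align*}
\beta<\beta+\delta\eta^2&\le\frac{r^2}{k}(C_{\max}+\sigma\Delta^2),\\
\alpha&\le\frac{\gamma\delta\lambda_n^3}{kr^2}(1+\gamma\delta\Delta^2).
\end{align*}
The product of these inequalities contradicts \eqref{eq:new}.

Assume instead that $K^V=\kappa I_n$. Multiplying $Q(s)v=0$ by $v^H(s+\gamma L)^{-1}(s+\delta L)^{-1}$ gives
\[
v^H(sM+L)v/k+v^Hg(L)v=0,
\]
where
\[
g(\mu)=\frac1{1+\gamma\mu/s}+\frac{\kappa}{s+\sigma\mu+\gamma\delta\mu^2/s}.
\]
This is impossible, since $\re v^H(sM+L)v\ge0$ and $\re g(\mu)>0$ for every $\mu\ge0$.
\end{proof}

\begin{remark}
The polynomial $Q$, and the idea of testing it against a vector, come from \cite{source}. There the $a_i$ are treated as real. However, $v$ may be complex, and $LM$ and $L^2M$ need not be symmetric. The need for complex test vectors, and the destabilizing effect of skew parts, are well known for matrix polynomials; see \cite{mehl}. The case $K^V=\kappa I_n$ uses the classical positive-real argument.
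\end{remark}

\section{A four-terminal example}
\label{sec:example}

The last estimate in the proof of \cite[Theorem~2]{source} contains a factor $C_{\max}$ that is absent from \eqref{eq:old}. Restoring it does not repair the statement, as we now show on the ring topology used in \cite{source}.

Give the lines $\{1,2\}$, $\{1,3\}$ and $\{2,4\}$ conductance $1$, and the line $\{3,4\}$ conductance $T^2$, where $T\ge15$. Take $\LC=\LR=L$, $K^P=kI_4$ and
\begin{gather*}
k=T^{10},\qquad\gamma=k-1,\qquad\delta=1,\\
M=\diag(4,1,1,1),\qquad K^V=\diag(T,15,k,k).
\end{gather*}

\begin{proposition}
\label{prop:ex}
For these systems $\alpha\ge1/4$ and $\beta\ge3/2$, while $\gamma\delta\lambda_4^3/k^2\to0$ as $T\to\infty$. Yet for all sufficiently large $T$, the matrix $A$ has an eigenvalue with positive real part.
\end{proposition}

\begin{proof}
We have $M=I_4+3e_1e_1^T$ and
\[
Le_1=(2,-1,-1,0)^T,\qquad Le_2=(-1,2,0,-1)^T.
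\]
For a real unit vector $y$, completing squares gives
\begin{align*}
y^TLMy&\ge3y_1(2y_1-y_2-y_3)\ge-\tfrac34,\\
y^TL^2My&=\|Ly\|^2+3y_1(Ly)^TLe_1\ge-\tfrac{27}2.
\end{align*}
Since $\sigma=k$ and $\gamma\delta<k$, the bounds on $\alpha$ and $\beta$ follow. Also $\lambda_4=O(T^2)$, so $\gamma\delta\lambda_4^3/k^2=O(T^{-4})$.

Now let $z$ range over a bounded subset of $\mathbb{C}$. By \eqref{eq:Q},
\begin{align*}
\frac{Q(Tz)}{T^2}={}&\frac{Tz^3}kM+z^2\Big(I_4+LM+\frac Lk\Big)+\frac{\gamma}{kT^2}L^3\\
&+\frac zT\Big(K^V+L+L^2+\frac\gamma kL^2M\Big).
\end{align*}
Partition this matrix into $2\times2$ blocks. For $i,j\in\{1,2\}$, the $(i,j)$ entries of $L$ and $L^2$ do not depend on $T$, and
\[
(L^3)_{ij}=(Le_i)^TL(Le_j)=(-1)^{i+j}T^2+O(1).
\]
So the upper left block tends to
\[
\begin{bmatrix}9z^2+z+1&-z^2-1\\-4z^2-1&3z^2+1\end{bmatrix},
\]
whose determinant is $zp(z)$, with
\[
p(z)=23z^3+3z^2+7z+1.
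\]
The off-diagonal blocks are $O(T^4)$, and the lower right block is $zT^9I_2+O(T^4)$. Multiplying the last two rows and the last two columns by $T^{-9/2}$, we find that
\[
T^{-26}\det Q(Tz)\to z^3p(z)
\]
uniformly on bounded sets.

Since $p(-3/23)=2/23>0$, the cubic $p$ has a real root below $-3/23$. Its three roots sum to $-3/23$, so one of them has positive real part. By Rouch\'e's theorem on a small disc about that root, $\det Q(Tz)$ has a zero with $\re z>0$ for all large $T$. By the equivalence following \eqref{eq:Q}, $Tz$ is an eigenvalue of $A$.
\end{proof}

Thus \eqref{eq:old} is not sufficient for stability. Moreover, as $M$ is fixed in the example, the factor $\rho$ in \eqref{eq:new} cannot be replaced by any function of the capacitances alone.

\section{Discussion and Conclusions}
\label{sec:discussion}

The steady-state theorem of \cite{source} holds in full, and it needs only a completed square, a conserved sum and the maximum principle. The stability criterion of \cite{source} fails in general. For $\LC=\LR$ and equal proportional gains it becomes valid once the factor $\rho$ is inserted, because an unstable eigenvalue would then have to satisfy incompatible lower and upper bounds on its modulus.

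The counterexample uses widely separated gains and does not suggest instability at ordinary operating values. We do not claim that $\rho$ is the best possible factor, and Theorem~\ref{th:stab} does not address unequal proportional gains or $\LC\ne\LR$.

\begin{thebibliography}{9}

\bibitem{source}
M.~Andreasson, D.~V. Dimarogonas, H.~Sandberg and K.~H. Johansson. Control of MTDC transmission systems under local information. arXiv:1406.5839, 2014.

\bibitem{journal}
M.~Andreasson, D.~V. Dimarogonas, H.~Sandberg and K.~H. Johansson. Distributed controllers for multiterminal HVDC transmission systems. \emph{IEEE Trans. Control of Network Systems}, 4(3), 2017. arXiv:1411.1864.

\bibitem{ifac}
M.~Andreasson, M.~Nazari, D.~V. Dimarogonas, H.~Sandberg, K.~H. Johansson and M.~Ghandhari. Distributed voltage and current control of multi-terminal high-voltage direct current transmission systems. \emph{IFAC World Congress}, 2014. arXiv:1311.5144.

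\bibitem{doyle}
P.~G. Doyle and J.~L. Snell. \emph{Random Walks and Electric Networks}. Mathematical Association of America, 1984.

\bibitem{klein}
D.~J. Klein and M.~Randi\'c. Resistance distance. \emph{J. Math. Chem.}, 12:81--95, 1993.

\bibitem{mehl}
C.~Mehl, V.~Mehrmann and M.~Wojtylak. Matrix pencils with coefficients that have positive semidefinite Hermitian part. arXiv:2108.05566, 2021.

\bibitem{tucci}
M.~Tucci, L.~Meng, J.~M. Guerrero and G.~Ferrari-Trecate. A consensus-based secondary control layer for stable current sharing and voltage balancing in DC microgrids. arXiv:1603.03624, 2016.

\end{thebibliography}
\end{document}
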